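# A sharp convergence factor and stability threshold for all-at-once multistep systems with time-dependent symmetric stiffness matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the all-at-once system of an $A(\alpha)$-stable linear multistep method when the symmetric positive definite stiffness matrices $K_j$ vary arbitrarily in time, subject to $K\preceq K_j\preceq\kappa K$. Both iterative solution and stability are governed by
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\cot\frac\alpha2 .$$
We give an iteration with one exact constant-coefficient solve per step. Its relative energy error after $k$ steps is at most $(2k+1)\rho^k$, independently of both meshes. For A-stable schemes, $\rho$ is the conjugate gradient factor, whereas GMRES with the same preconditioner needs on the order of $\kappa$ steps in the worst case. Over the whole matrix class, no method built from constant-coefficient operations and $k$ parallel rounds of frozen-coefficient matrix functions has worst-case error below $\min(\rho,1)^k$. The class is uniformly stable exactly when $\rho<1$. Finally, each of these schemes that is not A-stable, including BDF3–BDF6, is exponentially unstable for the scalar heat equation on a square. The conductivities in this last result obey fixed positive bounds but depend on the time grid.

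## 1 Introduction

Parallel-in-time methods for evolutionary partial differential equations often collect all time levels in one linear system; see [13] for a survey. For coefficients that do not depend on time, this system is block Toeplitz. McDonald, Pestana and Wathen [20] symmetrized it and applied circulant preconditioners. Hon, Fung, Dong and Serra-Capizzano [16] introduced sine transform preconditioners and extended them to high-order backward difference formulae (BDF). The analysis in [16] fixes the spatial dimension and requires commuting, time-independent matrices. Coefficients $a(x,t)$, with both meshes refined, are left open there. For that regime, we determine how fast a solver based on constant-coefficient solves can converge, and when high-order BDF can be used at all.

The model problem is
$$\partial_tu=\nabla\cdot(a(x,t)\nabla u)+f\ \text{ in }\Omega\times(0,T],\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=u_0. \tag{1}$$
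Let $\tau=T/n$. Let $M$ be the $m\times m$ mass matrix and $K_j$ the stiffness matrix at time $j\tau$. A linear multistep method with real coefficients reads
$$\sum_{\ell=0}^lc_\ell Mu_{j-\ell}+\tau\sum_{\ell=0}^ld_\ell\,(K_{j-\ell}u_{j-\ell}-f_{j-\ell})=0,\qquad j=1,\dots,n .$$
Its symbol is $\delta(z)=\sum c_\ell z^\ell/\sum d_\ell z^\ell=\sum_{\ell\ge0}\delta_\ell z^\ell$. Write $T_n[g]$ for the lower triangular Toeplitz matrix of the Taylor coefficients of $g$. Moving the starting values to the right and dividing out the denominator of $\delta$ gives
$$\mathcal T\mathbf u=\mathbf b,\qquad \mathcal T=\mathcal D+\mathcal A,\qquad \mathcal D=T_n[\delta]\otimes M,\qquad \mathcal A=\tau\operatorname{diag}(K_1,\dots,K_n). \tag{2}$$

Two assumptions are in force throughout.

1. The matrices $M,K,K_1,\dots,K_n$ are real symmetric positive definite (SPD), and $K\preceq K_j\preceq\kappa K$ for a given $\kappa>1$.
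2. The scheme is consistent and $A(\alpha)$-stable. Precisely, $\delta(1)=0$ and $\delta'(1)=-1$; in the open unit disc $\mathbb D$, the function $\delta$ is holomorphic and omits $(-\infty,0]$; and
$$\alpha:=\pi-\sup_{\mathbb D}|\arg\delta|>0 .$$

Consistency forces $\alpha\le\pi/2$, and equality means A-stability. If $0<a_-\le a\le a_+$, Galerkin and standard finite difference matrices satisfy Assumption 1 with $\kappa=a_+/a_-$ and $K$ a multiple of the discrete Laplacian. We assume no commutativity and no regularity in time.

Put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \chi=\cot\frac\alpha2\ge1,\qquad \rho=q\chi,$$
$$\mathcal S=\sqrt\kappa\,\tau\,I_n\otimes K,\qquad \mathcal P_\pm=\mathcal S\pm\mathcal D .$$
Thus $\mathcal P_+$ is a constant-coefficient heat operator, and $\mathcal P_-$ has the sign of its time derivative reversed. Starting from $\mathbf x^{-1}=\mathbf x^0$, we propose the iteration
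$$\mathcal P_+(\mathbf x^{k+1}-\mathbf x^k)=(1-q^2)(\mathbf b-\mathcal T\mathbf x^k)+q^2\,\mathcal P_-(\mathbf x^k-\mathbf x^{k-1}). \tag{3}$$
For $\mathcal D=0$ this is the second-order Richardson method [14]. In general, its scalar momentum is replaced by the operator $q^2\mathcal P_+^{-1}\mathcal P_-$.

We prove the following.

- After $k$ steps, (3) multiplies the energy error by at most $(2k+1)\rho^k$ (Theorem 2).
- The systems (2) are uniformly stable if and only if $\rho<1$ (Theorem 4).
- When $\rho<1$, this factor is optimal in the model of Section 2.2, which allows exact solves with every $K_j$ (Theorem 5). Solves with time-averaged coefficients cannot improve the order $\sqrt\kappa$ attained for A-stable schemes (Theorem 6).
- GMRES with the same preconditioner does not attain that order (Proposition 7).
- Without A-stability, exponential instability occurs for the scalar equation (1) on a square, at some finite contrast and with conductivities depending on the time grid (Theorem 8).

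The lower bounds in Theorems 4–6 and Proposition 7 are worst cases over all matrices satisfying Assumption 1, with $m$ and $n$ unrestricted.

Mesh-independent solvers for time-dependent coefficients were given by Neumüller and Smears [22] and by Crocoll, Maier and Storn [9], using saddle-point reformulations. These works do not identify the best dependence on $\kappa$.

The closest antecedents of (3) are splitting methods. Bai, Golub and Ng [6] obtain the factor $q$ with solves for both the symmetric and the skew part; see also Eyre and Milton [12]. Chen and Wei [8] treat the symmetric part explicitly and contract the squared error by $(1+\kappa^{-1/2})^{-1}$. In both [6] and [8], $\kappa$ is the condition number of the symmetric part. Square-root acceleration itself is therefore a known idea. For autonomous waveform relaxation it is also known that scalar polynomial acceleration gains little [18], while convolution parameters can help [24]. Our contribution is the exact factor for every multistep scheme under Assumption 2, with a matching lower bound.

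Stability proofs for high-order BDF with time-dependent operators use multipliers, restrictions on the variation in time, or smallness of a perturbation [1, 2, 3, 23]. The sufficiency of $\rho<1$ is a small-gain argument of this familiar kind, a form of the circle criterion [26]. To our knowledge, its necessity for symmetric operators and the instability for (1) are new.

Section 2 collects preliminaries and Section 3 contains the main results. Section 4 treats the scalar heat equation. Examples and conclusions follow in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Triangular Toeplitz matrices

For functions holomorphic in $\mathbb D$, we have $T_n[gh]=T_n[g]T_n[h]$ and $\|T_n[g]\|_2\le\sup_{\mathbb D}|g|$. For $0<|\zeta|<1$ and $\mathbf z=(\zeta^{-j})_{j=1}^n$,
$$(T_n[g]\mathbf z)_j=g(\zeta)\zeta^{-j}-\eta_j,\qquad \eta_j=\sum_{\ell\ge j}g_\ell\,\zeta^{\ell-j}. \tag{4}$$
If $g$ is rational, its Taylor coefficients, and hence the $\eta_j$, grow at most polynomially. The entries of $\mathbf z$ grow exponentially.

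On $\mathbb R^{mn}$ we use the energy inner product $\langle\mathbf x,\mathbf y\rangle=\mathbf x^\top\mathcal S\mathbf y$. Its norm and the induced operator norm are written $\|\cdot\|$. For (1), this is a multiple of the discrete $L^2(0,T;H_0^1)$ norm. Since $\delta_0>0$, the matrices $\mathcal T$ and $\mathcal P_+$ are block triangular with SPD diagonal blocks, and so are invertible.

**Lemma 1.** *The matrix $\mathcal C=\mathcal P_+^{-1}\mathcal P_-$ satisfies $\|\mathcal C\|\le\chi$ and*
$$\mathcal P_+^{-1}\mathcal S=\tfrac12(I+\mathcal C),\qquad \mathcal P_+^{-1}\mathcal D=\tfrac12(I-\mathcal C). \tag{5}$$

*Proof.* The identities follow from the definitions. Diagonalize $M$ and $K$ by a simultaneous congruence. Then $\mathcal C$ becomes an orthogonal direct sum of matrices $T_n[(s-\delta)/(s+\delta)]$ with $s>0$. On each summand, the norm is a multiple of the Euclidean norm.

With $\psi=\arg\delta$ and $w=2s|\delta|/(s^2+|\delta|^2)\in[0,1]$,
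$$\Big|\frac{s-\delta}{s+\delta}\Big|^2=\frac{1-w\cos\psi}{1+w\cos\psi}\le\frac{1+\cos\alpha}{1-\cos\alpha}=\chi^2 .\qquad\square$$

### 2.2 Matrix functions and parallel rounds

We count only operations that involve the variable coefficient.

**Definition.** Let $W_0=\{0\}$. Let $W_{k+1}\subset\mathbb R^m$ be the smallest subspace that is invariant under $M^{-1}K$ and contains
$$M^{-1}b_j\quad\text{and}\quad\varphi(M^{-1}K_j)w$$
for all $j$, all $w\in W_k$ and all functions $\varphi:\mathbb R\to\mathbb R$. Define
$$\varepsilon_k=\sup\ \frac{\operatorname{dist}(\mathbf u,W_k^{\,n})}{\|\mathbf u\|}.$$
The supremum is over all $m,n,\tau$, all matrices satisfying Assumption 1 and all $\mathbf b\ne0$, with $\delta$ and $\kappa$ fixed.

In one round a method may thus apply any number of products, shifted solves and exponentials of the frozen operators in parallel. Constant-coefficient solves and linear combinations across time levels are free, including flips and transforms in time. Scalars may be chosen with full knowledge of the solution. Complex arithmetic only complexifies $W_k$. Spatial coarsening is outside the model.

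We define $\widetilde W_k$ and $\widetilde\varepsilon_k$ in the same way, with $K_j$ replaced by an arbitrary real linear combination of $K,K_1,\dots,K_n$. This larger model includes solves with coefficients averaged over any time windows.

## 3 Main results

### 3.1 Implementations

Put $\mathbf d^k=\mathbf x^k-\mathbf x^{k-1}$. Since $\mathcal P_-=2\mathcal S-\mathcal P_+$, one step of (3) is:

1. Compute $\mathbf r=(1-q^2)(\mathbf b-\mathcal T\mathbf x^k)+2q^2\mathcal S\mathbf d^k$.
2. Solve the block Toeplitz system $\mathcal P_+\mathbf w=\mathbf r$.
3. Set $\mathbf d^{k+1}=\mathbf w-q^2\mathbf d^k$ and $\mathbf x^{k+1}=\mathbf x^k+\mathbf d^{k+1}$.

The matrices $K_j$ enter only through products.

On a uniform tensor grid, the sine transform diagonalizes $M$ and $K$. Step 2 then consists of sine transforms in space and $m$ scalar linear recurrences of order $l$, which parallel prefix evaluates in $O(\log n)$ stages. For sparse $K_j$ and a fixed scheme, an iteration costs $O(mn\log m)$ operations and has parallel depth $O(\log(mn))$. On other meshes, Step 2 is the constant-coefficient problem studied in [13, 16, 20]. Our analysis assumes that it is solved exactly.

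### 3.2 Convergence analysis

**Theorem 2.** *Under Assumptions 1 and 2, the iterates (3) satisfy*
$$\|\mathbf x^k-\mathbf u\|\le(2k+1)\,\rho^k\,\|\mathbf x^0-\mathbf u\|,\qquad k\ge0 .$$

*Proof.* Define $\mathcal X$ by
$$(1-q^2)\,\mathcal S^{-1}\mathcal A=(1+q^2)I-2q\mathcal X .$$
The operator $\mathcal S^{-1}\mathcal A$ is self-adjoint in the energy inner product, with spectrum in
$$[\kappa^{-1/2},\kappa^{1/2}]=\Big[\frac{1-q}{1+q},\frac{1+q}{1-q}\Big].$$
Hence $\mathcal X$ is a self-adjoint contraction. By (5),
$$(1-q^2)\mathcal P_+^{-1}\mathcal T=I+q^2\mathcal C-q(I+\mathcal C)\mathcal X .$$
Substituting in (3), the errors $\mathbf e^k=\mathbf x^k-\mathbf u$ obey
$$\mathbf e^{k+1}-q\mathcal X\mathbf e^k=q\,\mathcal C(\mathcal X\mathbf e^k-q\mathbf e^{k-1}). \tag{6}$$

Since $\mathcal X$ and $\mathcal C$ need not commute, we use an energy argument. Set $N(\mathbf x)=\|\mathbf x\|^2-\|\mathcal X\mathbf x\|^2\ge0$ and
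$$E_k=\|\mathbf e^k\|^2-2q\langle\mathbf e^k,\mathcal X\mathbf e^{k-1}\rangle+q^2\|\mathbf e^{k-1}\|^2 .$$
Because $\mathcal X$ is self-adjoint, the square can be completed in two ways:
$$E_k=\|\mathbf e^k-q\mathcal X\mathbf e^{k-1}\|^2+q^2N(\mathbf e^{k-1})=\|\mathcal X\mathbf e^k-q\mathbf e^{k-1}\|^2+N(\mathbf e^k).$$
Use the first form for $E_{k+1}$ and the second for $E_k$. By (6) and Lemma 1,
$$E_{k+1}\le q^2\chi^2\|\mathcal X\mathbf e^k-q\mathbf e^{k-1}\|^2+q^2N(\mathbf e^k)\le\rho^2E_k .$$

As $\mathbf e^{-1}=\mathbf e^0$, we have $E_0\le4\|\mathbf e^0\|^2$. The first form now gives
$$\|\mathbf e^k\|\le q\|\mathbf e^{k-1}\|+2\rho^k\|\mathbf e^0\| .$$
Since $q\le\rho$, the claim follows by induction. $\square$

**Remark 1.** The proof needs only that $\mathcal A$ and $\mathcal S$ are SPD, that $\kappa^{-1/2}\mathcal S\preceq\mathcal A\preceq\kappa^{1/2}\mathcal S$, and that $\|\mathcal C\|\le\chi$. Whenever $\mathcal D+\mathcal D^\top\succeq0$, the Cayley transform $\mathcal C$ is a contraction. The bound $(2k+1)q^k$ therefore also holds for discontinuous Galerkin time stepping of any order on any time grid, with $\mathcal S$ the Galerkin matrix of $\sqrt\kappa K$.

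### 3.3 Stability and optimality

One construction yields both sharpness statements. It combines two classical devices: chain matrices from oracle lower bounds [21] and rotating eigenvectors from the theory of stiff equations [11].

We regard $\mathbb C^L$ as the real Euclidean space $\mathbb R^{2L}$. Its complex coordinate vectors $e_p$ are indexed modulo $L$.

**Lemma 3.** *Let $0<\beta<\rho$ and $L\ge1$. There exist $0<|\zeta|<1$, $s>0$ and matrices $K_1,K_2,\dots$ on $\mathbb C^L$ that satisfy Assumption 1 with $M=I$ and $\mathcal S=sI$, and have the following properties.*

*(a) Every function of $K_j$ maps $\mathbb Ce_p$ into $\mathbb Ce_{p-1}+\mathbb Ce_p+\mathbb Ce_{p+1}$.*

*(b) Put $U=\sum_{p=0}^{L-1}\beta^p(e_p+\mathbf iq\,e_{p+1})$ and $v_j=\zeta^{-j}U$. Then*
$$(\mathcal T\mathbf v)_j=\zeta^{-j}F-\eta_jU,\qquad F\in\mathbb Ce_0,\qquad |F|\le2s\,|1-\beta^L|,$$
*where $\eta_j$ grows at most polynomially.*

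*Proof.* Write $\beta=q\tan(\psi/2)$ with $0<\psi<\pi-\alpha$. The function $\arg\delta$ is continuous on $\mathbb D$, vanishes at $0$ and changes sign under conjugation. Hence $\delta(\zeta)=se^{\mathbf i\psi}$ for some $s>0$ and some nonzero $\zeta\in\mathbb D$.

Let $X$ be the real-linear map that exchanges $e_p$ and $\mathbf ie_{p+1}$ for every $p$. It is symmetric and orthogonal. With $\omega=|\zeta|/\zeta$, define
$$X_jw=\omega^jX(\omega^{-j}w),\qquad \tau K_j=s(I-qX_j)(I+qX_j)^{-1},\qquad \tau K=\frac s{\sqrt\kappa}I .$$
The eigenvalues of $\tau K_j$ are $s\kappa^{\pm1/2}$, so Assumption 1 holds. Since $X_j^2=I$, each function of $K_j$ is a combination of $I$ and $X_j$. This proves (a).

Let $y=\sum_{p=0}^{L-1}\beta^pe_p$. Then $U=(I+qX)y$, and the sum $y+\mathbf i\beta Xy$ telescopes to $(1-\beta^L)e_0$. Using $e^{\mathbf i\psi}-1=\mathbf i\tan(\psi/2)(e^{\mathbf i\psi}+1)$, we obtain
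$$\delta(\zeta)U+s(I-qX)y=s(1+e^{\mathbf i\psi})(y+\mathbf i\beta Xy)=s(1+e^{\mathbf i\psi})(1-\beta^L)e_0=:F .$$
Also $\tau K_jv_j=\zeta^{-j}s(I-qX)y$. Now (b) follows from (4). $\square$

**Theorem 4.** *Fix a scheme satisfying Assumption 2. The stability constant $\|\mathcal T^{-1}\mathcal S\|$ is bounded over all systems satisfying Assumption 1 if and only if $\rho<1$. In that case*
$$\|\mathcal T^{-1}\mathcal S\|\le\frac{1+\chi}{1-\rho}.$$
*If $\rho>1$, it grows exponentially in $n$ for some sequence of $2\times2$ matrices $K_j$.*

For $\alpha<\pi/2$, the condition $\rho<1$ is equivalent to
$$\kappa<\kappa_\alpha:=\frac{1+\sin\alpha}{1-\sin\alpha}.$$

*Proof.* Let $\Gamma=(I-\mathcal S^{-1}\mathcal A)(I+\mathcal S^{-1}\mathcal A)^{-1}$. Then $\|\Gamma\|\le q$ and $\mathcal A(I+\Gamma)=\mathcal S(I-\Gamma)$. Consequently $\mathcal T(I+\Gamma)=\mathcal P_+(I-\mathcal C\Gamma)$, and
$$\mathcal T^{-1}\mathcal S=\tfrac12(I+\Gamma)(I-\mathcal C\Gamma)^{-1}(I+\mathcal C). \tag{7}$$
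Since $\|\mathcal C\Gamma\|\le\rho$, this gives the bound when $\rho<1$.

For the converse, use Lemma 3 with $L=1$. If $\rho=1$, then for each $\beta<1$,
$$\lim_{n\to\infty}\frac{\|\mathcal S^{-1}\mathcal T\mathbf v\|}{\|\mathbf v\|}=\frac{|F|}{s|U|}\le2(1-\beta),$$
so no uniform bound exists. If $\rho>1$, take $\beta=1$. Then $F=0$, so $\|\mathcal T\mathbf v\|$ grows at most polynomially in $n$, while $\|\mathbf v\|\ge\sqrt s\,|\zeta|^{-n}$. $\square$

We can now prove the main theorem.

**Theorem 5.** *Under Assumptions 1 and 2, the optimal worst-case error in the model of Section 2.2 satisfies, for every $k\ge1$,*
$$\min(\rho,1)^k\le\varepsilon_k\le\min\{1,(2k+1)\rho^k\}.$$
*In particular, $\lim_{k\to\infty}\varepsilon_k^{1/k}=\min(\rho,1)$.*

*Proof.* The invertible matrix $(I_n\otimes M^{-1})\mathcal P_+$ leaves each $W_k^{\,n}$ invariant, and so does its inverse. By induction, (3) with $\mathbf x^0=0$ produces $\mathbf x^k\in W_k^{\,n}$. Theorem 2 and the zero approximation give the upper bound.

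Suppose $\rho<1$. Take the system of Lemma 3 with $\beta<\rho$, $L\ge2k$ and $b_j=\zeta^{-j}F$. By Theorem 4, $\|\mathbf u-\mathbf v\|$ grows at most polynomially in $n$. Hence $\|\mathbf u-\mathbf v\|/\|\mathbf v\|\to0$.

We have $W_1\subset\mathbb Ce_0$, and $M^{-1}K$ is a multiple of the identity. Lemma 3(a) therefore gives
$$W_k\subset\sum_{|p|\le k-1}\mathbb Ce_p .$$
The coordinates of $U$ satisfy $|U_p|^2=\beta^{2p}+q^2\beta^{2p-2}$ for $1\le p<L$, and $|U|^2=(1+q^2)\sum_{p<L}\beta^{2p}$. Letting first $n$ and then $L$ tend to infinity,
$$\varepsilon_k^2\ge\lim_{L\to\infty}\frac{\sum_{p=k}^{L-k}|U_p|^2}{|U|^2}=\frac{\beta^{2k}+q^2\beta^{2k-2}}{1+q^2}\ge\beta^{2k}.$$
Now let $\beta\uparrow\rho$.

If $\rho\ge1$, the class contains all systems of smaller contrast. Choosing contrasts whose factors increase to $1$ gives $\varepsilon_k=1$. $\square$

Each $K_j$ in this proof has only two distinct eigenvalues, so conjugate gradients would solve any single time step in two iterations. The obstruction comes entirely from the variation in time.

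**Remark 2.** Suppose the $K_j$ may be used only in products. Then the lower bound $q^k$ already holds for the one-dimensional three-point matrices of [16], by the classical Chebyshev example.

Take $n=1$, $m=2p-1$ and
$$a(x)=\frac{1+q^2-2q\cos\pi x}{(1-q)^2}\in[1,\kappa].$$
In the $K$-orthonormal sine basis, $K_1=(1-q)^{-2}\operatorname{tridiag}(-q,1+q^2,-q)$. Let $\mathbf b$ be the $p$th mode. As $p\to\infty$, the mass term tends to zero on every fixed band of modes around $p$. The solution coefficients therefore approach a multiple of $(q^{|r-p|})_r$ in $\ell^2$. After $k$ rounds only the modes $|r-p|<k$ are available. The squared relative error is thus at least $2q^{2k}/(1+q^2)\ge q^{2k}$ in the limit.

### 3.4 Time-averaged coefficients

Diagonalization-based solvers often replace a variable coefficient by a time average. Inverting an average of the matrices in Lemma 3 may spread information along the whole chain, so a different construction is needed.

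**Theorem 6.** *Under Assumptions 1 and 2, if $\rho<1$, then for every $k\ge1$,*
$$\widetilde\varepsilon_k\ge\exp\Big(-\frac{\pi k\sqrt\kappa}{\kappa-1}\Big).$$

As $\kappa\to\infty$, we have $-\log q\sim2/\sqrt\kappa$. For A-stable schemes, averaging can therefore improve the convergence exponent of (3) by at most a factor $\pi/2+o(1)$.

*Proof.* **Step 1: anticommuting matrices.** Let $e_I$, $I\subset\{1,\dots,L\}$, be an orthonormal basis of $\mathbb R^{2^L}$. The Jordan–Wigner matrices [17]
$$\gamma_0e_I=(-1)^{|I|}e_I,\qquad \gamma_pe_I=(-1)^{\#\{i\in I:\,i>p\}}\,e_{I\triangle\{p\}}\quad(1\le p\le L)$$
are symmetric, square to the identity and anticommute pairwise. Hence every real combination $\gamma$ of them has scalar square. Every function of $cI+\gamma$ is then a combination of $I$ and $\gamma$. It maps
$$F_r=\operatorname{span}\{e_I:|I|\le r\}$$
into $F_{r+1}$.

Put $\xi_p=e_{\{1,\dots,p\}}$. On the plane spanned by $\xi_{p-1}$ and $\xi_p$, the matrix $\gamma_p$ exchanges these two vectors, and $\gamma_0$ acts as $\pm\operatorname{diag}(1,-1)$. Every reflection of this plane is therefore the restriction of some $\gamma_0\cos\vartheta+\gamma_p\sin\vartheta$.

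**Step 2: a continuous problem.** Let
$$\mu=\frac{2\sqrt\kappa}{\kappa-1},\qquad \nu=\sqrt{1+\mu^2}=\frac{\kappa+1}{\kappa-1},\qquad t_p=\frac{p\pi}2 .$$
For $t_{p-1}\le t\le t_p$, identify $(\xi_{p-1},\xi_p)$ with $(1,\mathbf i)$ and put
$$v(t)=e^{-\mu t}e^{\mathbf i(t-t_{p-1})}.$$
This defines a continuous curve on $[0,t_L]$ with $v(0)=\xi_0$.

Let $\gamma(t)$ be the reflection from Step 1 that takes $v(t)$ to $-\nu^{-1}(1+\mathbf i\mu)v(t)$, a vector of the same length. Set
$$A(t)=\frac\nu\mu\big(\nu I+\gamma(t)\big).$$
Then $A$ is piecewise continuous, and $Av=(\mu-\mathbf i)v=-v'$. The eigenvalues of $A(t)$ are $\nu(\nu\pm1)/\mu=\nu\kappa^{\pm1/2}$.

**Step 3: discretization.** Take $\tau=t_L/n$, $M=I$, $K=\nu\kappa^{-1/2}I$ and $K_j=A(j\tau)$. Let $b_j=\tau g(j\tau)\xi_0$, where $g\ne0$ is a continuous scalar function. By Step 1, $\widetilde W_k\subset F_{k-1}$.

Identify block vectors with step functions in $L^2(0,t_L)$. Then $\mathcal C$ acts as the compression to this interval of the Fourier multiplier
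$$\frac{\tau\nu-\delta(e^{-\mathbf i\tau\omega})}{\tau\nu+\delta(e^{-\mathbf i\tau\omega})}.$$
This multiplier is bounded by $\chi$. By consistency, it tends pointwise to $(\nu-\mathbf i\omega)/(\nu+\mathbf i\omega)$. So $\mathcal C$ converges strongly to $2\nu(\nu+\partial_t)^{-1}-I$, where the inverse has zero initial value. The multiplication operators $\Gamma$ also converge strongly.

Since $\|\mathcal C\Gamma\|\le\rho<1$, we may pass to the limit term by term in the Neumann series for (7). The same factorization represents the solution of the continuous problem. Thus $\mathbf u$ converges in $L^2$ to the solution of
$$w'+A(t)w=g\,\xi_0,\qquad w(0)=0 .$$

As $g\ge0$ concentrates to a unit mass at $0$, this solution converges to $v$ in $L^2$. For $L>k$ we have $v(t)\perp F_{k-1}$ whenever $t\ge t_k$. Therefore
$$\widetilde\varepsilon_k^{\,2}\ge\frac{\int_{t_k}^{t_L}e^{-2\mu t}\,dt}{\int_0^{t_L}e^{-2\mu t}\,dt}\longrightarrow e^{-\pi\mu k}\qquad(L\to\infty).\qquad\square$$

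### 3.5 Comparison with GMRES

The operator-valued momentum in (3) cannot be replaced by optimal scalars. The following result quantifies, for our setting, the phenomenon described in [18].

**Proposition 7.** *Let Assumption 2 hold, and fix $\kappa>\pi^2/4$, $c>0$ and $k\ge1$. Apply GMRES to (2) with zero initial guess and left preconditioner $\mathcal D+c\tau I_n\otimes K$. Over the systems satisfying Assumption 1, the supremum of the relative preconditioned residual after $k$ steps is at least*
$$\Big(\frac{4\kappa-\pi^2}{4\kappa+\pi^2}\Big)^k .$$
*This holds in the Euclidean and in the energy norm, even for diagonal, time-independent matrices.*

*Proof.* Consider scalar problems with $M=1$, $\tau K=\lambda$ and $K_j=aK$, where $a\in\{1,\kappa\}$. The preconditioned matrix is $T_n[g]$, where
$$g=\frac{\delta+a\lambda}{\delta+c\lambda}$$
is bounded on $\mathbb D$. By (4), $g(\zeta)$ is an approximate eigenvalue whose residual tends to zero as $n\to\infty$.

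The values $\delta(\zeta)/\lambda$ cover the open right half-plane. Hence the closure of the values $g(\zeta)$ contains the union $\Sigma$ of two closed discs, whose diameters join $1$ to $1/c$ and $1$ to $\kappa/c$.

Let $G$ be the Green function of the complement of $\Sigma$ with pole at infinity. Let $\varpi$ be the harmonic measure of this domain at $0$. If $\deg p\le k$ and $p(0)=1$, then $\log|p|-kG$ is subharmonic and bounded above there. With Jensen's inequality, this gives
$$\int|p|^2\,d\varpi\ge e^{-2kG(0)} .$$

Approximate $\varpi$ by finitely supported, conjugation-invariant measures on the values $g(\zeta)$. Form the direct sum of the corresponding scalar problems, and weight their approximate eigenvectors accordingly. A conjugate pair is realized with real data by placing the real and imaginary parts in two copies of the scalar problem. The Gram matrices of the Krylov vectors then approach the positive definite Gram matrix of $1,z,\dots,z^k$ in $L^2(\varpi)$. So the supremum in question is at least $e^{-kG(0)}$.

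If $c\notin(1,\kappa)$, then $\Sigma$ is a single disc and $e^{-G(0)}\ge(\kappa-1)/(\kappa+1)$, which suffices.

Otherwise, $z\mapsto1/(z-1)$ followed by an affine map takes the complement of $\Sigma$ onto the strip $0<\operatorname{Re}x<1$. The points $\infty$ and $0$ go to
$$x_0=\frac{\kappa-c}{\kappa-1},\qquad x_1=\frac{x_0}c .$$
The map $\tan(\pi x/2)$ takes this strip onto the right half-plane. Hence
$$e^{-G(0)}=\frac{R-1}{R+1},\qquad R=\frac{\tan(\pi x_0/2)}{\tan(\pi x_1/2)}=\kappa\,\frac{H(x_0)}{H(x_1)},\qquad H(x)=\frac{1-x}{x}\tan\frac{\pi x}2 .$$
Since $\sin\pi x\ge\pi x(1-x)$, we have $(\log H)'\le0$ on $(0,1)$. Thus $H$ decreases from $\pi/2$ to $2/\pi$, and $R\ge4\kappa/\pi^2$. $\square$

## 4 Extension to the scalar heat equation

The matrices of Lemma 3 were not derived from a scalar conductivity. We now show that instability occurs for (1) itself.

Let $\Omega=(0,1)^2$. Let $V_h\subset H_0^1(\Omega)$ be finite-dimensional spaces that approximate every element of $H_0^1(\Omega)$ as $h\to0$. Let $M$ and $K_j$ be the Galerkin matrices of (1). Write the right-hand side of (2) as $\mathbf b=\tau(I_n\otimes M)\mathbf g$, and put $|\mathbf u|_0^2=\sum_j\|u_j\|_{L^2}^2$.

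We use the following theorem of Marino and Spagnolo [19].

> Let $A(x)$ be symmetric and measurable, with $\lambda_-I\preceq A\preceq\lambda_+I$ and $\lambda_->0$. There are scalar functions $a^\nu$, with positive lower and upper bounds depending only on $\lambda_\pm$ and the dimension, that have this property. For every $f\in H^{-1}(\Omega)$, the Dirichlet solutions of $-\nabla\cdot(a^\nu\nabla w)=f$ converge weakly in $H_0^1(\Omega)$ to that of $-\nabla\cdot(A\nabla w)=f$.

**Theorem 8.** *Fix a scheme satisfying Assumption 2.*

*(a) If it is A-stable, then $|\mathbf u|_0\le(2\pi^2a_-)^{-1}|\mathbf g|_0$ for all $\tau,n,h$ and every bounded conductivity $a\ge a_->0$.*

*(b) If it is not A-stable, there are constants $0<a_-<a_+$ and $c>0$, depending only on the scheme, with the following property. For every $\tau\in(0,1]$ and every $n$, there is a smooth scalar conductivity $a(x,t)\in[a_-,a_+]$ such that, for all sufficiently small $h$, some $\mathbf g\ne0$ gives*
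$$|\mathbf u|_0\ge c\,\tau\,e^{cn}\,|\mathbf g|_0 .$$

*Proof.* For (a), $\operatorname{Re}\delta\ge0$ on $\mathbb D$ implies $\mathcal D+\mathcal D^\top\succeq0$. Test (2) with $\mathbf u$ and use the Poincaré inequality $\|\nabla w\|_{L^2}^2\ge2\pi^2\|w\|_{L^2}^2$.

For (b), fix $\zeta\in\mathbb D$ with $\operatorname{Re}\delta(\zeta)<0$.

**Step 1: a rotating wave on the disc.** Let $\lambda$ be the first positive zero of the Bessel function $J_1$. On the unit disc, put $U=J_1(\lambda r)e^{\mathbf i\vartheta}$. Choose $\omega\in\mathbb R$ so that $\Lambda=\lambda^2+\mathbf i\omega$ is a positive multiple of $-\delta(\zeta)$.

Let $Q$ be the rotation by $\pi/2$ and let $\sigma=\omega r^2/2$. Then
$$-\nabla\cdot\big((I+\sigma Q)\nabla U\big)=-\Delta U+\omega\,\partial_\vartheta U=\Lambda U .$$

**Step 2: symmetric coefficients.** Let $w_j=\operatorname{Re}(\zeta^{-j}U)$. A single solution determines its coefficient matrix only in the direction of its gradient. We use this freedom, which is familiar from planar elliptic theory [5].

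Where $\nabla w_j\ne0$, put $e=\nabla w_j/|\nabla w_j|$. In the orthonormal frame $(e,Qe)$, define
$$B_j=\begin{pmatrix}1&\sigma\\ \sigma&1+\sigma^2\end{pmatrix}.$$
Elsewhere put $B_j=I$. These matrices are symmetric, with determinant one and trace at most $2+\omega^2/4$. They are therefore elliptic uniformly in $j$. Moreover $B_j\nabla w_j=(I+\sigma Q)\nabla w_j$, so
$$-\nabla\cdot(B_j\nabla w_j)=\operatorname{Re}(\Lambda\zeta^{-j}U). \tag{8}$$

**Step 3: transfer to the square.** On the sector $|\vartheta|\le\pi/4$, let $\Phi$ send the point with polar coordinates $(r,\vartheta)$ to $(r,4r\vartheta/\pi)$. Extend $\Phi$ by quarter turns. This is the concentric map [25], a bi-Lipschitz map of the disc onto $(-1,1)^2$ with constant Jacobian. It carries (8) to an equation of the same form, with symmetric coefficient $(D\Phi\,B_j\,D\Phi^\top)\circ\Phi^{-1}$.

Let $N=\lceil\tau^{-1/2}\rceil$. Shrink the square to side $1/N$, which multiplies the right-hand side by $4N^2$. Tile $\Omega$ with reflected copies, extending the functions oddly and reflecting the coefficients. The functions vanish on the cell boundaries, so they remain weak solutions across them.

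Finally, multiply the coefficients by $|\delta(\zeta)|/(4\tau N^2|\Lambda|)$. We obtain symmetric coefficients $A_j$ and a complex function $V\in H_0^1(\Omega)$, which we normalize in $L^2$. The functions $v_j=\operatorname{Re}(\zeta^{-j}V)$ satisfy
$$-\tau\nabla\cdot(A_j\nabla v_j)=-\operatorname{Re}\big(\delta(\zeta)\zeta^{-j}V\big).$$
Since $1\le\tau N^2\le4$, the ellipticity bounds of the $A_j$ depend only on the scheme. By (4),
$$\sum_{\ell<j}\delta_\ell v_{j-\ell}-\tau\nabla\cdot(A_j\nabla v_j)=-\operatorname{Re}(\eta_jV). \tag{9}$$
Also $\int V^2=0$, because $\int U^2=0$. Hence $\|v_n\|_{L^2}=|\zeta|^{-n}/\sqrt2$.

**Step 4: scalar coefficients and Galerkin spaces.** Fix $\epsilon>0$. Apply the Marino–Spagnolo theorem to each $A_j$, $j\le n$, with right-hand side $-\nabla\cdot(A_j\nabla v_j)$. By Rellich's theorem, there are scalar $a_j\in[a_-,a_+]$ whose solutions are within $\epsilon$ of $v_j$ in $L^2$. The bounds $a_\pm$ depend only on the scheme.

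Mollifying $a_j$ preserves these bounds and changes the solution arbitrarily little. So we may take $a_j$ smooth. A partition of unity in time then gives a smooth $a\in[a_-,a_+]$ with $a(\cdot,j\tau)=a_j$.

For small $h$, the Galerkin solutions $u_j\in V_h$ of these elliptic problems satisfy $\|u_j-v_j\|_{L^2}\le2\epsilon$. By (9), they solve (2) with $\tau g_j$ equal to the $L^2$ projection onto $V_h$ of
$$-\operatorname{Re}(\eta_jV)+\sum_{\ell<j}\delta_\ell\,(u_{j-\ell}-v_{j-\ell}).$$
For small $\epsilon$ we thus have
$$\|\tau g_j\|_{L^2}\le|\eta_j|+1,\qquad \|u_n\|_{L^2}\ge\tfrac12|\zeta|^{-n}.$$
The $\eta_j$ depend only on the scheme and $\zeta$, and grow at most polynomially. This proves (b). $\square$

A-stable multistep methods have order at most two [10]. Theorem 8 shows that this barrier applies to the scalar, self-adjoint heat equation once stability is required to depend only on the bounds of the conductivity. The conductivity in (b) changes from one time step to the next. There is therefore no conflict with convergence for a fixed smooth coefficient as $\tau\to0$.

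## 5 Examples

The numbers below evaluate the proved bounds. They are not results of numerical experiments.

**Example 1.** The $\theta$-method with $\frac12\le\theta\le1$ and BDF2 are A-stable, so $\rho=q$. Let $\kappa=10^4$. By Theorem 2, 1075 steps of (3) reduce the energy error by $10^{-6}$, for all meshes and any time dependence. By Proposition 7, GMRES with the same preconditioner can need more than 27000 steps to reduce its residual by $10^{-6}$.

**Example 2.** For BDF of order $l$, the symbol is $\delta(z)=\sum_{\ell=1}^l(1-z)^\ell/\ell$. The known stability angles [4, 15] give the following rounded values.

| $l$ | $\alpha$ | $\rho/q$ | $\kappa_\alpha$ |
|---|---|---|---|
| 1, 2 | $90^\circ$ | 1 | $\infty$ |
| 3 | $86.03^\circ$ | 1.072 | 833 |
| 4 | $73.35^\circ$ | 1.343 | 46.7 |
| 5 | $51.84^\circ$ | 2.058 | 8.36 |
| 6 | $17.84^\circ$ | 6.371 | 1.88 |

Below the contrast $\kappa_\alpha$, the system is uniformly stable and (3) converges with the optimal factor of Theorem 5. Above it, the inverse of the all-at-once matrix can grow exponentially in $n$.

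## 6 Conclusion

Under Assumptions 1 and 2, the number $\rho$ settles two questions about all-at-once multistep systems. The systems are uniformly stable exactly when $\rho<1$. In that range, $\rho$ is the best worst-case convergence factor obtainable from constant-coefficient and frozen-coefficient operations. Iteration (3) attains it with one block Toeplitz solve per step, for all $m$ and $n$.

Three questions remain open.

- For the scalar equation on a square, the critical contrast of a scheme that is not A-stable is finite and at least $\kappa_\alpha$. We have not determined its value. The construction is also two-dimensional and says nothing about an interval.
- For A-stable schemes with time-averaged solves, the upper and lower exponents differ by a factor that tends to $\pi/2$ as $\kappa\to\infty$.
- It would be useful to know whether the factor $\rho$ survives when the exact solve with $\mathcal P_+$ is replaced by a single application of a circulant or sine transform preconditioner [7, 16, 20].
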